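# Sublinear Dimension Reduction for Clustering Problems with the $L_1$-norm at Any Fixed Distortion

Claude

*Autonomous unpublished manuscript*

We study how many attributes are needed to represent a clustering problem with the $L_1$-norm. Fix $D>1$ and $\delta>0$. We prove that every finite data set can be mapped to a space with $O_{D,\delta}(k^{1/D+\delta})$ attributes so that the costs of all partitions into at most $k$ clusters are preserved within the factor $D$. The bound depends neither on the number of points nor on the original number of attributes. The map is nonlinear and depends on the data. For fixed $D$ and $\delta$, a randomized algorithm finds it in polynomially many operations. As a special case, every set of $m$ points in $\ell_1$ embeds with distortion $D$ into $\ell_1^N$ with $N=O_{D,\delta}(m^{1/D+\delta})$.

***Keywords**: Cluster analysis, $k$-medians, Dimension reduction, Smoothing techniques, Metric embeddings.*

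## 1. Introduction

In clustering with the $L_1$-norm, also called $k$-medians clustering, each cluster is represented by its coordinatewise median. The cost of a partition is the total $L_1$ distance from the points to their representatives. Bagirov and Taheri [4] designed an incremental algorithm for this problem, motivated in part by high dimensional data. They also reported that the algorithm becomes slow when there are many attributes. This raises the question of how few attributes are needed to state an almost equivalent $L_1$ clustering problem.

For the Euclidean norm, strong answers are known. The $k$-means costs of all partitions are preserved within $1+\varepsilon$ by $O(k/\varepsilon^2)$ rescaled attributes [11], and by a random projection to dimension $O(\log(k/\varepsilon)/\varepsilon^2)$ [16]. For the $L_1$-norm, Charikar and Waingarten [10] constructed small sketches that estimate the optimal cost, although they do not determine a partition. Low dimensional embeddings are also known when only a bounded range of distances has to be preserved [5, 14].

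The general question contains the dimension reduction problem for $m$-point subsets of $\ell_1$. Indeed, if $k=m-1$, then each pairwise distance is the cost of a partition. For that problem, distortion $1+\varepsilon$ is attainable in dimension $O_\varepsilon(m\log m)$ by Schechtman [20], and in dimension $O(m/\varepsilon^2)$ by Newman and Rabinovich [18], who used [6]. Reis and Rothvoss [19] recently extended the latter bound to $m$-dimensional subspaces. For large distortion $D$, the survey [17] records the bound $O(m/D)$ of Andoni, Naor and Neiman. The known lower bounds are $m^{\Omega(1/D^2)}$ for distortion $D$ [7] and $m^{1-O(1/\log(1/\varepsilon))}$ for distortion $1+\varepsilon$ [1]. We are not aware of an earlier $o(m)$ upper bound for any fixed distortion.

Here we obtain a bound that is sublinear in the number of clusters, however many points there are. Let $\Phi_A(P)$ denote the $L_1$ cost of a partition $P$ of a data set $A$; see (2).

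**Theorem 1.** For every $D>1$ and $\delta>0$ there is a constant $K=K(D,\delta)$ with the following property. For every $k\ge1$ and every data set $A=(a^1,\dots,a^m)$ in $\mathbb R^n$, there is a data set $\tilde A=(\tilde a^1,\dots,\tilde a^m)$ in $\mathbb R^N$, with $N\le Kk^{1/D+\delta}$, such that

$$\frac1D\,\Phi_A(P)\le\Phi_{\tilde A}(P)\le\Phi_A(P)\tag{1}$$

for all partitions $P$ of $\{1,\dots,m\}$ into at most $k$ clusters. For fixed $D$ and $\delta$, a randomized algorithm finds such a set with probability at least $0.9$. Its running time is polynomial in $k$ and the input size when real operations and random draws have unit cost.

The proof rests on a smoothing technique. The $L_1$ cost is a sum of costs of cuts, that is, of binary attributes. Sampling cuts is inefficient because a cut separates two close points rarely and then by a large jump. We divide the data into random patches and redraw the cut in each patch, conditionally on its values at a bounded number of landmarks. The distribution of the cut inside a patch is unchanged. An average of many redrawn cuts has small jumps, and it retains the cost both at large scales and at very small scales. The scales in between are placed at random.

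Several tools are borrowed. We use the random partitions of [8] with the analysis of [12], and the random parities of [14]. Averaging over random partitions to obtain Lipschitz maps appears in [15], and the reuse of coordinates at distant scales goes back to [3]. The final sampling step follows the empirical method of [20], with a reference measure of the kind used for coresets [13]. The contributions of this paper are: (i) a random partition with boundedly many landmarks per patch and arbitrarily small boundary cost, (ii) the local redrawing of cuts, and (iii) the resulting dimension bound for all partitions.

Section 2 expresses the clustering problem through cuts. The smoothing technique is developed in Section 3. Section 4 gives the algorithm and proves Theorem 1. Consequences and lower bounds are discussed in Section 5, and Section 6 concludes.

We write $\|\cdot\|$ for the $L_1$-norm, $1_B$ for the indicator of a set $B$, and $\mathrm{Ball}(z,t)$ for a closed ball. A set *separates* two points if it contains exactly one of them. It *splits* a tuple if it separates two of its entries.

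## 2. Cut Representation of Clustering Problems

### 2.1. The Clustering Problem with the $L_1$-norm

The cost of a partition $P$ of $\{1,\dots,m\}$ is

$$\Phi_A(P)=\sum_{S\in P}\ \min_{y\in\mathbb R^n}\sum_{i\in S}\|a^i-y\|.\tag{2}$$

Its minimum over partitions into at most $k$ clusters is $m$ times the minimum of the cluster function $f_k$ of [4].

Fix a set $C$ of at most $k$ reference centers, and let $\Gamma$ be the total distance from the data points to $C$. We choose $C$ so that

$$\Gamma\le12\,\Phi_A(P)\quad\text{for all partitions }P\text{ into at most }k\text{ clusters}.\tag{3}$$

This takes polynomial time. Restricting centers to data points loses a factor of at most 2, and local search solves the restricted problem within a factor of 6 [2].

Let $X$ be the disjoint union of the $m$ labelled data points and $C$. Let $c:X\to C$ assign a nearest center to each point, with $c(z)=z$ for $z\in C$. The map $c$ is fixed from now on. For any pseudometric $d$ on $X$ and any tuple $T=(x_1,\dots,x_r)\in X^r$, define

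$$\rho(x)=d(x,c(x)),\qquad d^+(x,y)=\rho(x)+d(c(x),c(y))+\rho(y),\qquad \Delta(T)=\sum_{i,j=1}^r d^+(x_i,x_j).$$

Note that $d\le d^+$. When $d$ has a subscript, so do $d^+$ and $\Delta$.

### 2.2. Cuts and Tuples

For $F:X\to\mathbb R$ and a probability measure $\mu$ on $X$, put

$$\kappa(F,\mu)=\min_{t\in\mathbb R}\int|F-t|\,d\mu .$$

This is a seminorm in $F$ that vanishes on constants. For a *cut* $B\subseteq X$, write $\kappa(B,\mu)=\kappa(1_B,\mu)=\min\{\mu(B),1-\mu(B)\}$. This quantity is subadditive under symmetric differences of cuts. Integrating on the two sides of a median gives

$$\kappa(F,\mu)=\int_{\mathbb R}\kappa(\{F>t\},\mu)\,dt.\tag{4}$$

A *cut system* $\nu$ is a finite list of cuts $B$ with positive weights $\nu(B)$. Let $d_\nu(x,y)$ be the total weight of the cuts separating $x$ and $y$, and let $\kappa(\nu,\mu)=\sum_B\nu(B)\kappa(B,\mu)$. We identify a tuple with its empirical measure. The cuts splitting $T$ have total weight at most $\Delta_\nu(T)$, so $\kappa(\nu,T)\le\Delta_\nu(T)$.

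Applying (4) to each attribute gives the *cut system of the data*. It has at most $n|X|$ cuts and satisfies

$$d_\nu(x,y)=\|x-y\|,\qquad \kappa(\nu,\mu)=\min_{y\in\mathbb R^n}\int\|x-y\|\,d\mu(x).$$

The next proposition reduces clusters to tuples of bounded length.

**Proposition 1.** If $T$ consists of $r$ independent samples from $\mu$, then for every $F$,

$$(1-2/\sqrt r)\,\kappa(F,\mu)\le\mathbb E\,\kappa(F,T)\le\kappa(F,\mu).$$

**Proof.** By (4) it suffices to consider a cut $B$, and we may assume $q=\mu(B)\le1/2$. Let $\hat q$ be the fraction of entries of $T$ in $B$. Then $\kappa(B,T)=\hat q-(2\hat q-1)_+$, so we need $\mathbb E(2\hat q-1)_+\le2q/\sqrt r$.

If $q\ge1/4$, this expectation is at most $2\mathbb E(\hat q-q)_+=\mathbb E|\hat q-q|\le\sqrt{q/r}\le2q/\sqrt r$. If $q<1/4$, then $(2\hat q-1)_+\le2(\hat q-q-1/4)_+\le2(\hat q-q)^2$, whose expectation is at most $2q/r$. ■

## 3. Smoothing of Cuts

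Fix $\alpha\in(0,1)$ and integers $r\ge5$ and $p\ge10$. Put

$$\gamma=1/p,\qquad\Lambda=k^\gamma.$$

In Sections 3 and 4, $k$ is assumed to exceed a threshold depending only on $\alpha,r,p$. In particular, $\Lambda$ exceeds any given constant that depends only on these parameters. This assumption is removed in the proof of Theorem 1.

### 3.1. A Random Partition with Few Landmarks

We first recall *ball carving* [8, 12]. Suppose that each point of a set $U$ is within distance $t$ of a finite set $Z$. Choose a radius uniformly in $[t,2t]$ and order $Z$ at random. Assign each point of $U$ to the first element of $Z$ within this radius. For $x,y\in U$, let $v(s)$ be the number of elements of $Z$ within distance $s$ of $\{x,y\}$. Then

$$\mathbb P(x,y\text{ are assigned differently})\le\frac{d(x,y)}t\left(2+\ln\frac{v(2t)}{\max\{1,v(t/2)\}}\right).\tag{5}$$

To see this, assume $d(x,y)\le t/2$, as otherwise (5) is trivial. Number $Z$ by increasing distance to $\{x,y\}$. The $l$-th element can be the first to reach the pair and capture only one of its points only if two independent events occur. The radius must lie in an interval of length at most $d(x,y)$, and this element must precede the $l-1$ closer ones. The probability is at most $d(x,y)/(tl)$, and it is zero unless $v(t/2)<l\le v(2t)$. Summation gives (5).

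**Proposition 2.** There is a constant $L=L(\gamma)$ with the following property. For every pseudometric $d$ on $C$ and every $R>0$, there is a random partition of $C$ into *patches* $Q$, each with a number $\eta_Q\in[R/\Lambda,R]$ and a set $Z_Q\subseteq C$ of at most $L$ *landmarks*. Every point of $Q$ is within distance $\eta_Q$ of $Z_Q$. If $Q(x)$ denotes the patch of $x$, then

$$\mathbb E\big[\eta_{Q(x)}1_{\{Q(x)\ne Q(y)\}}\big]\le\gamma\,d(x,y),\qquad x,y\in C.\tag{6}$$

**Proof.** Define $L$ by $\ln L=100\gamma^{-3}\ln(12h)$, where the constant $h\ge4$ is so large that $2(2+\ln 2L)/h\le\gamma/2$. We combine two independent constructions.

*Fine patches.* Let $I_1=\lfloor\ln\Lambda/(2\ln4)\rfloor$ and choose $t$ uniformly from $\{4^iR/\Lambda:0\le i<I_1\}$. Apply ball carving with $U=Z=C$. Give each patch its carving center as the only landmark, and put $\eta_Q=2t\le R/\sqrt\Lambda$. The logarithms in (5) telescope over the values of $t$. For this partition, the left side of (6) is therefore at most

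$$2\,(2+\ln k/I_1)\,d(x,y)\le 7d(x,y)/\gamma.\tag{7}$$

*Coarse patches.* Let $I_2=\lfloor\ln\Lambda/(2\ln(12h))\rfloor$ and choose $\eta$ uniformly from $\{R(12h)^{-i}:1\le i\le I_2\}$. Then $\eta\ge R/\sqrt\Lambda$. Call $z\in C$ *regular* if

$$|\mathrm{Ball}(z,6h\eta)|\le L\,|\mathrm{Ball}(z,\eta/2)|,$$

where balls are taken in $C$. The ratios of these two cardinalities, over all values of $\eta$, have product at most $k$. Hence a fixed point is irregular with probability at most $\ln k/(I_2\ln L)\le\beta$, where $\beta=0.03\gamma^2$.

Let $Z$ be a maximal set of regular points with pairwise distances greater than $\eta$. Any subset $Z'\subseteq Z$ of diameter at most $5h\eta$ has at most $L$ points. Indeed, the balls of radius $\eta/2$ around its points are disjoint. If $z$ is the center of the one with fewest points, then they all lie in $\mathrm{Ball}(z,6h\eta)$, and the claim follows from the regularity of $z$.

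Choose $u$ uniformly in $[1,2]$ and put $U=\{x\in C:d(x,Z)\le u\eta\}$, with $U=\emptyset$ if $Z=\emptyset$. This set contains all regular points. Partition $U$ by ball carving with centers $Z$ and $t=h\eta$. For the patch with center $z$, put $\eta_Q=2\eta$ and $Z_Q=Z\cap\mathrm{Ball}(z,(2h+2)\eta)$. The preceding claim gives $|Z_Q|\le L$, and also $v(2t)\le2L$ in (5).

The final partition consists of the coarse patches and the intersections of the fine patches with $C\setminus U$. All its patches have $\eta_Q\le2\eta$. We split the expectation in (6) into three parts.

- The event $x,y\in U$ contributes at most $2(2+\ln2L)\,d(x,y)/h\le\gamma d(x,y)/2$, by (5).
- If exactly one of $x,y$ lies in $U$, then one of them is irregular. Given $\eta$, this event has probability at most $d(x,y)/\eta$. It contributes at most $4\beta d(x,y)$.
- If $x,y\notin U$, then $x$ is irregular. By independence and (7), this event contributes at most $7\beta d(x,y)/\gamma$.

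The sum is at most $\gamma d(x,y)$. ■

### 3.2. Local Redrawing of a Random Cut

**Proposition 3.** Let $d$ be a pseudometric on $X$, let $0<R\le W$, and let $M$ be a positive integer. Let $B$ be a random cut such that $W\,\mathbb P(B\text{ separates }x,y)\le d(x,y)$ for all $x,y$. Put

$$w=2^{-L}R/\Lambda,\qquad \kappa_0(T)=W\,\mathbb E\kappa(B,T).$$

There is a random function $F:X\to[0,W]$ with the following properties for all $T\in X^r$ and $x,y\in X$, where $\Delta=\Delta(T)$.

(a) We have $\mathbb E\kappa(F,T)\le\kappa_0(T)+6\Delta$. If $\Delta\notin(R/\Lambda,R\Lambda)$, then $\mathbb E\kappa(F,T)\le\kappa_0(T)+6\gamma\Delta$.

(b) If $\Delta\ge R\Lambda$ or $\Delta\le\gamma w/M$, then $\mathbb E\kappa(F,T)\ge\kappa_0(T)-8\gamma\Delta$.

(c) If $d^+(x,y)=0$, then $F(x)=F(y)$ almost surely. In general, with probability at least $1-e^{-\Lambda}$,

$$|F(x)-F(y)|\le12Wd^+(x,y)/w+6W\Lambda/M.$$

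**Proof.** *Construction.* Draw the partition of Proposition 2 independently of $B$. Add each point $x$ with $\rho(x)\le R$ to the patch of $c(x)$. The remaining points belong to no patch.

For a patch $Q$, call $B\cap Z_Q$ the *type* of $B$. A type is *light* if its probability is less than $w/W$. There are at most $2^L$ types, so the light ones have total probability at most $R/(\Lambda W)<1$. Merge all light types and one other type into a single class, and let each remaining type form its own class. Every class has probability at least $w/W$.

Independently for each patch, draw $B_Q$ from the distribution of $B$ conditioned on the class containing $B$. Define a cut $B'$ that agrees with $B_Q$ on each patch $Q$ and with $B$ outside the patches. Given the partition, each $B_Q$ has the same distribution as $B$.

Keeping $B$ fixed, repeat this construction $M$ times independently, with a new partition each time. Denote the results by $B'_1,\dots,B'_M$ and put

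$$F=\frac WM\sum_{l=1}^M1_{B'_l}.\tag{8}$$

*The cut $B'$ is close to $B$.* Condition on the partition and let $x\in Q$. Take $z\in Z_Q$ with $d(x,z)\le\rho(x)+\eta_Q$. If $B$ and $B_Q$ disagree at $x$, then one of them separates $x$ and $z$, or one of them has a light type. Hence

$$W\,\mathbb P\big(1_B(x)\ne1_{B'}(x)\big)\le2d(x,z)+2R/\Lambda\le2\rho(x)+4\eta_Q\le6R.\tag{9}$$

Outside the patches this probability is zero.

*The cut $B'$ has nearly the same cost as $B$.* Let $\kappa'=W\,\mathbb E\kappa(B',T)$. By (9), $|\kappa'-\kappa_0(T)|\le6R$. This is at most $6\Delta$ if $\Delta\ge R$, and at most $6\gamma\Delta$ if $\Delta\ge R\Lambda$.

Now let $\Delta<R$, so that all entries of $T$ lie in patches. If they lie in one patch, the expected cost given the partition is exactly $\kappa_0(T)$. Otherwise, by (9), it differs from $\kappa_0(T)$ by at most $\max_i(2\rho(x_i)+4\eta_{Q(x_i)})$. In this second case,

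$$\max_i\eta_{Q(x_i)}\le\sum_{i,j}\eta_{Q(x_i)}1_{\{Q(x_i)\ne Q(x_j)\}}.$$

By (6), the sum has expectation at most $\gamma\Delta$. Since $\rho(x_i)\le\Delta$, we obtain $|\kappa'-\kappa_0(T)|\le2\Delta+4\gamma\Delta\le6\Delta$. If $\Delta\le R/\Lambda$, then also $\rho(x_i)\le\eta_{Q(x_i)}$, and therefore

$$|\kappa'-\kappa_0(T)|\le6\gamma\Delta.\tag{10}$$

As $\kappa(\cdot,T)$ is a seminorm, $\mathbb E\kappa(F,T)\le\kappa'$. This proves (a).

*Given $B$, the cut $B'$ rarely separates close points.* We claim that

$$\mathbb P(B'\text{ separates }x,y\mid B)\le2d^+(x,y)/w.\tag{11}$$

This is trivial if $d^+(x,y)>R$. Otherwise both points lie in patches. By (6), their patches differ with probability at most $\gamma\Lambda d^+(x,y)/R\le d^+(x,y)/w$. If they share a patch $Q$, then $B_Q$ is drawn from a class of probability at least $w/W$, so it separates them with conditional probability at most $d(x,y)/w$. This proves (11).

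Given $B$, the number of cuts $B'_l$ separating $x$ and $y$ is binomial with mean at most $2Md^+(x,y)/w$. A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. Taking $t=12Md^+(x,y)/w+6\Lambda$ proves the bound in (c). The first assertion of (c) follows directly from (11).

*Lower bounds.* By (9), $\mathbb E|F(x)-W1_B(x)|\le6R$ for all $x$. Thus $\mathbb E\kappa(F,T)\ge\kappa_0(T)-6R$, which gives (b) when $\Delta\ge R\Lambda$.

Let $\Delta\le\gamma w/M$. By (11), given $B$, each $B'_l$ splits $T$ with probability at most $2\gamma/M$. If no cut other than $B'_l$ splits $T$, then $\kappa(F,T)=(W/M)\kappa(B'_l,T)$. Conditional independence therefore gives $\mathbb E\kappa(F,T)\ge(1-2\gamma)\kappa'$. Now (b) follows from (10) and $\kappa_0(T)\le\Delta$. ■

### 3.3. Smoothing on One Range of Scales

We next choose $R$ at random, so that each tuple retains its cost with probability about $\alpha$ or more.

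**Proposition 4.** Let $\ell>0$ and let $\nu$ be a cut system with $d_\nu(x,y)\le2k\Lambda\ell$ for all $x,y$. There is a random function $F:X\to[0,k\Lambda^3\ell]$ such that, for all $T\in X^r$,

$$\alpha\kappa(\nu,T)-18\gamma\Delta_\nu(T)\le\mathbb E\kappa(F,T)\le\kappa(\nu,T)+18\gamma\Delta_\nu(T).$$

If $d^+_\nu(x,y)=0$, then $F(x)=F(y)$ almost surely. For each pair $x,y$, with probability at least $1-e^{-\Lambda}$,

$$|F(x)-F(y)|\le k^\alpha\Lambda^5\big(d_\nu^+(x,y)+\ell\big).$$

**Proof.** Choose $s$ uniformly in $[0,1]$ and put

$$V=k\Lambda^3\ell,\qquad R=Vk^{-s},\qquad W=\min\{V,k^\alpha R\},\qquad M=\lceil k^{1-\alpha}\rceil.$$

Select each cut $E$ of $\nu$ independently with probability $\min\{1,\nu(E)/W\}$, and let $B$ be the symmetric difference of the selected cuts. Given $s$, we have $W\,\mathbb P(B\text{ separates }x,y)\le d_\nu(x,y)$. Let $F$ be the function of Proposition 3 for $d=d_\nu$.

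Since $W/w\le2^Lk^\alpha\Lambda$ and $W\Lambda/M\le k^\alpha\Lambda^4\ell$, the assertions about pairs follow from Proposition 3(c).

Fix $T$ and put $\Delta=\Delta_\nu(T)$. We may assume $\Delta>0$. Subadditivity gives $\kappa_0(T)\le\kappa(\nu,T)$. Considering the events that exactly one selected cut splits $T$ gives

$$\kappa_0(T)\ge(1-\Delta/W)\,\kappa(\nu,T)\ge\kappa(\nu,T)-\gamma\Delta\qquad\text{if }\Delta\le W/\Lambda.\tag{12}$$

Since $\Delta\le6r^2k\Lambda\ell\le V/\Lambda$, we can write $\Delta=Vk^{-u}$ with $u\ge\gamma$. The event $R/\Lambda<\Delta<R\Lambda$ means $|s-u|<\gamma$ and has probability at most $2\gamma$. Proposition 3(a) now gives the upper bound.

For the lower bound, call $s$ *favorable* if

$$u+\gamma\le s\le u+\alpha-\gamma\qquad\text{or}\qquad s\le u+\alpha-1-2\gamma.$$

In the first case $R\Lambda\le\Delta\le W/\Lambda$. In the second case $\Delta\le Rk^{\alpha-1}\Lambda^{-2}\le\gamma w/M\le W/\Lambda$. For favorable $s$, Proposition 3(b) and (12) thus give $\mathbb E[\kappa(F,T)\mid s]\ge\kappa(\nu,T)-9\gamma\Delta$.

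The sets $[u,u+\alpha]\cap[0,1]$ and $(-\infty,u+\alpha-1]\cap[0,1]$ are disjoint. Their total length is $\alpha$ if $u\le1$, and at least $\alpha$ otherwise. Hence $s$ is favorable with probability at least $\alpha-4\gamma$. Since $\kappa(F,T)\ge0$ and $\kappa(\nu,T)\le\Delta$, we get $\mathbb E\kappa(F,T)\ge\alpha\kappa(\nu,T)-13\gamma\Delta$. ■

### 3.4. Smoothing on All Scales

From now on, $\nu$ is the cut system of the data, and $d,\rho,d^+,\Delta$ refer to it. Choose $\theta$ uniformly in $[0,1)$ and put $\ell_j=\Lambda^{j+\theta}$ for $j\in\mathbb Z$.

**Proposition 5.** There are cut systems $\nu_j$ depending on $\theta$, only finitely many of them nonempty, such that their pseudometrics $d_j$ and their costs satisfy:

(a) $\sum_jd_j^+=d^+$;

(b) $d_j\le2k\Lambda\ell_j$, and $d_j^+(x,y)=0$ whenever $d^+(x,y)<\ell_j$;

(c) $\mathbb E_\theta\big|\sum_j\kappa(\nu_j,T)-\kappa(\nu,T)\big|\le\gamma\Delta(T)$ for all $T\in X^r$.

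**Proof.** Let $X_j=\{x:\ell_j\le\rho(x)<\ell_{j+1}\}$. For a cut $B$ of $\nu$, let $E_B$ be the set of points $x$ that $B$ separates from $c(x)$. Each such point has $\rho(x)>0$. Define $j(B)$ by requiring that the least distance between two centers separated by $B$ lie in $[\ell_{j(B)},\ell_{j(B)+1})$. Put $j(B)=\infty$ if $B$ separates no centers.

We divide $B$ into pieces, each of weight $\nu(B)$. For $j<j(B)$, place the *lower piece* $E_B\cap X_j$ in $\nu_j$, if it is nonempty. If $j(B)$ is finite, place in $\nu_{j(B)}$ the *top piece*, which is the symmetric difference of $B$ and the union of its lower pieces.

If $B$ separates two centers, then only its top piece does so. If $B$ separates $x$ from $c(x)$, then exactly one piece does so. A pair of either kind that is not separated by $B$ is separated by no piece. This proves (a).

A piece in $\nu_j$ can separate $x$ from $c(x)$ only if $\rho(x)\ge\ell_j$. It can separate two centers only if their distance is at least $\ell_j$. This gives the second part of (b).

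For the first part, take a spanning forest of the graph joining centers at distance less than $\ell_{j+1}$. Every cut with $j(B)=j$ separates the ends of a forest edge. The top pieces in $\nu_j$ therefore have total weight at most $(k-1)\ell_{j+1}$. The lower pieces in $\nu_j$ containing a given point have total weight less than $\ell_{j+1}$. Hence $d_j\le(k+1)\ell_{j+1}\le2k\Lambda\ell_j$.

For (c), we may assume $\Delta(T)>0$ by (a). Let $\ell_J\le\Delta(T)<\ell_{J+1}$. Call $B$ *exceptional* if $E_B$ contains an entry $x$ of $T$ with $\rho(x)<\ell_J$. Such cuts have total weight at most $r\ell_J$. The lower pieces of a cut are disjoint, so the values $\kappa(\cdot,T)$ of all its pieces sum to at most $3/2$.

If $B$ is not exceptional, all entries of $T$ in $E_B$ lie in $X_J$. When $j(B)\le J$, the top piece agrees with $B$ on $T$ and the lower pieces miss $T$. When $j(B)>J$, the cut $B$ separates no two of the centers $c(x_i)$. Then $E_B\cap X_J$ agrees on $T$ with $B$ or its complement, and no other piece splits $T$. In both cases the cost is preserved exactly.

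The difference in (c) is thus at most $2r\ell_J$. Finally, $\mathbb E_\theta\ell_J=\Delta(T)\int_0^1\Lambda^{-t}dt\le\Delta(T)/\ln\Lambda$, and $2r/\ln\Lambda\le\gamma$ for large $k$. ■

Given $\theta$, let $F_j$ be the function of Proposition 4 for $(\nu_j,\ell_j)$, with $F_j=0$ if $\nu_j$ is empty. Independently, choose a uniformly random residue class $\mathcal J$ modulo $2p$, and put

$$F=2p\sum_{j\in\mathcal J}F_j.\tag{13}$$

**Proposition 6.** The function (13) satisfies, for all $T\in X^r$ and $x,y\in X$:

(a) $\alpha\kappa(\nu,T)-20\gamma\Delta(T)\le\mathbb E\kappa(F,T)\le\kappa(\nu,T)+20\gamma\Delta(T)$;

(b) $|F(x)-F(y)|\le k^2d^+(x,y)$ almost surely;

(c) $|F(x)-F(y)|\le k^\alpha\Lambda^6d^+(x,y)$ with probability at least $1-e^{-\Lambda}$.

**Proof.** If $d^+(x,y)=0$, then $F(x)=F(y)$ almost surely. We may therefore assume $\Delta(T)>0$ and $d^+(x,y)>0$.

For $t>0$, let $j_t$ be the largest $j\in\mathcal J$ with $\ell_j\le t$. Consecutive scales in $\mathcal J$ have ratio $\Lambda^{2p}=k^2$. Hence

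$$\sum_{j\in\mathcal J,\ j<j_t}\max_X F_j\le2\Lambda^3t/k.\tag{14}$$

By Proposition 5(b), each $F_j$ with $j\in\mathcal J$ and $j>j_t$ takes equal values on any pair with $d^+\le t$.

Take $t=\Delta(T)$. By (14), both $\kappa(F,T)$ and $2p\sum_{j\in\mathcal J}\kappa(F_j,T)$ are within $4p\Lambda^3t/k\le\gamma t/2$ of $2p\,\kappa(F_{j_t},T)$. Averaging shows that $\mathbb E\kappa(F,T)$ is within $\gamma\Delta(T)$ of $\mathbb E\sum_{j\in\mathbb Z}\kappa(F_j,T)$. Now (a) follows from Proposition 4 and Proposition 5(a),(c).

Take $t=d^+(x,y)$. Then

$$|F(x)-F(y)|\le2p\,|F_{j_t}(x)-F_{j_t}(y)|+4p\Lambda^3t/k.$$

By Proposition 4, the difference on the right is always at most $k\Lambda^3t$. With probability at least $1-e^{-\Lambda}$ it is at most $2k^\alpha\Lambda^5t$. This gives (b) and (c) for large $k$. ■

## 4. A Dimension Reduction Algorithm

### 4.1. The Algorithm

**Algorithm 1.** Reduction of the number of attributes.

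1. Compute centers $C$ satisfying (3), and the cut system $\nu$ of the data.
2. Put $N=\lceil k^{\alpha+7\gamma}\rceil$ and draw independent copies $F^1,\dots,F^N$ of the function (13).
3. Map each $x\in X$ to $b(x)=N^{-1}(F^1(x),\dots,F^N(x))$. Return the images $A'$ of the data points.

For fixed parameters, the algorithm uses polynomially many operations. Only the conditional draws in Proposition 3 need comment. The type of $B$ is a sum modulo 2 of independent random vectors with at most $L$ coordinates. Dynamic programming over the cuts, with at most $2^L$ states, computes its distribution. A backward pass then draws $B$ conditionally on any class of types.

### 4.2. Preservation of All Partitions

A union bound over all tuples would introduce a dependence on $m$. We avoid it by showing that the tuples with an inaccurate cost have little influence on any partition.

**Proposition 7.** Put $\lambda=1-2/\sqrt r$ and $\varepsilon=1101\gamma r^2$. With probability at least $0.9$, all partitions $P$ into at most $k$ clusters satisfy

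$$(\alpha\lambda-\varepsilon)\,\Phi_A(P)\le\Phi_{A'}(P)\le\frac{1+\varepsilon}\lambda\,\Phi_A(P).$$

**Proof.** Write

$$\hat\kappa(\mu)=\frac1N\sum_{l=1}^N\kappa(F^l,\mu)=\min_{y\in\mathbb R^N}\int\|b(x)-y\|\,d\mu(x).$$

Call $T\in X^r$ *bad* if $|\hat\kappa(T)-\mathbb E\kappa(F,T)|>\gamma\Delta(T)$. This property does not depend on the order of the entries. Put $\tau=e^{-\sqrt\Lambda}$, which decreases faster than any power of $k$.

*A fixed tuple is rarely bad.* If $\Delta(T)=0$, then almost surely $T$ is not bad. Otherwise let $Y=\kappa(F,T)/\Delta(T)$ and $H=k^\alpha\Lambda^6$. Proposition 6 gives

$$0\le Y\le k^2,\qquad\mathbb EY\le3,\qquad\mathbb P(Y>H)\le r^2e^{-\Lambda}.$$

The variable $\min\{Y,H\}$ has variance at most $3H$, and its mean is within $k^2r^2e^{-\Lambda}\le\gamma/2$ of $\mathbb EY$. Since $N\ge H\Lambda$, Bernstein's inequality yields

$$\mathbb P(T\text{ is bad})\le2e^{-\gamma^2\Lambda/28}+Nr^2e^{-\Lambda}\le\tau^2.$$

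*An event independent of the partition.* Define a measure $\pi$ on $X$ by $\pi(z)=1$ for centers and $\pi(x)=k^4\rho(x)/\Gamma$ for data points. The latter is taken to be zero if $\Gamma=0$. The total mass is at most $2k^4$.

Call $x\in X$ *unreliable* if the set of $(x_2,\dots,x_r)$ for which $(x,x_2,\dots,x_r)$ is bad has $\pi^{\otimes(r-1)}$-measure greater than $\tau$. By Markov's inequality, a fixed point is unreliable with probability at most $(2k^4)^r\tau\le k^{-5}$. Thus, with probability at least $1-k^{-4}-k^{-2}\ge0.9$,

$$\text{no center is unreliable,}\qquad\text{and}\qquad\sum_{x\text{ unreliable}}\rho(x)\le\Gamma/k^3.\tag{15}$$

Assume (15), and let $P$ be any partition into at most $k$ clusters.

*Moving a few points.* In each cluster $S$, replace $x$ by $c(x)$ if $x$ is unreliable or $\rho(x)\le\Gamma/(k^4|S|)$. Let $\mu_S$ be the empirical measure of the resulting $|S|$ points. Then $\mu_S\le\pi$, and $\mu_S$ gives no mass to unreliable points.

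The total distance moved, over all clusters, is at most $2\Gamma/k^3$. By Proposition 6(b), the images move by at most $2\Gamma/k$ in total. Therefore

$$\Big|\Phi_A(P)-\sum_S|S|\kappa(\nu,\mu_S)\Big|\le\frac{2\Gamma}k,\qquad\Big|\Phi_{A'}(P)-\sum_S|S|\hat\kappa(\mu_S)\Big|\le\frac{2\Gamma}k.\tag{16}$$

*Comparing the costs.* Let $y_S$ be a median of the original cluster $S$. Put $g(x)=2\rho(x)+\|x-y_S\|$ and $G_S=\int g\,d\mu_S$. The triangle inequality gives $d^+(x,y)\le g(x)+g(y)$ and $g(c(x))\le g(x)$. By (3),

$$\sum_S|S|G_S\le2\Gamma+\Phi_A(P)\le25\,\Phi_A(P).\tag{17}$$

Let $T$ consist of $r$ independent samples from $\mu_S$. We have $\Delta(T)\le2r\sum_ig(x_i)$. Given any one entry, $T$ is bad with probability at most $\tau$, because that entry is not unreliable and $\mu_S\le\pi$. Consequently,

$$\mathbb E_T\Delta(T)\le2r^2G_S,\qquad\mathbb E_T\big[\Delta(T)1_{\{T\text{ bad}\}}\big]\le2r^2\tau G_S.$$

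If $T$ is not bad, Proposition 6(a) gives

$$\alpha\kappa(\nu,T)-21\gamma\Delta(T)\le\hat\kappa(T)\le\kappa(\nu,T)+21\gamma\Delta(T).$$

For bad $T$, the same inequalities hold with $k^2$ in place of $21\gamma$, by Proposition 6(b). We average over $T$, use $k^2\tau\le\gamma$, and apply Proposition 1 to get

$$\hat\kappa(\mu_S)\ge\alpha\lambda\,\kappa(\nu,\mu_S)-44\gamma r^2G_S,\qquad\lambda\,\hat\kappa(\mu_S)\le\kappa(\nu,\mu_S)+44\gamma r^2G_S.$$

Multiply by $|S|$ and sum over the clusters. The assertion follows from (16), (17) and $4\Gamma/k\le\gamma\Phi_A(P)$. ■

**Proof of Theorem 1.** Choose $\alpha$ with $1/D<\alpha<\min\{1,1/D+\delta\}$. Then choose $r\ge5$ so that $\alpha\lambda^2>1/D$. Finally, choose $p$ so large that

$$\alpha+7\gamma\le\frac1D+\delta\qquad\text{and}\qquad\frac{\lambda(\alpha\lambda-\varepsilon)}{1+\varepsilon}\ge\frac1D.$$

Let $k_0$ be the threshold on $k$ for these parameters. For $k\ge k_0$, multiply the output of Algorithm 1 by $\lambda/(1+\varepsilon)$. Proposition 7 gives (1). For $k<k_0$, run the algorithm with $k_0$ in place of $k$, which changes only the constant $K$. ■

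## 5. Consequences and Comparison with Lower Bounds

An incremental algorithm such as that of [4] solves the problems with $1,\dots,k$ clusters in turn. One reduced data set serves for all of them.

**Corollary 1.** Let $\tilde A$ satisfy (1), and let $\mathcal P$ be any nonempty family of partitions into at most $k$ clusters. If $P\in\mathcal P$ minimizes $\Phi_{\tilde A}$ over $\mathcal P$ within a factor $\sigma$, then it minimizes $\Phi_A$ over $\mathcal P$ within the factor $\sigma D$.

**Proof.** For every $P'\in\mathcal P$ we have $\Phi_A(P)\le D\Phi_{\tilde A}(P)\le\sigma D\Phi_{\tilde A}(P')\le\sigma D\Phi_A(P')$. ■

**Corollary 2.** Let $D>1$ and $\delta>0$. For any $m\ge2$ points $a^1,\dots,a^m\in\mathbb R^n$, there are points $\tilde a^1,\dots,\tilde a^m\in\mathbb R^N$, with $N\le K(D,\delta)\,m^{1/D+\delta}$, such that

$$\frac1D\|a^i-a^j\|\le\|\tilde a^i-\tilde a^j\|\le\|a^i-a^j\|\qquad\text{for all }i,j.$$

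**Proof.** Apply Theorem 1 with $k=m-1$. For $i\ne j$, the partition consisting of $\{i,j\}$ and singletons has cost $\|a^i-a^j\|$. ■

The cut representation embeds any finite subset of $\ell_1$ isometrically into some $\ell_1^n$, so Corollary 2 applies to all such subsets. For example, distortion 2 is attainable in dimension $m^{1/2+o(1)}$.

The same choice of partitions transfers known lower bounds to clustering. Let $N(k,D)$ be the least dimension in which (1) can be achieved for every data set. For fixed $D>1$, Theorem 1 and [7] give

$$k^{\Omega(1/D^2)}\le N(k,D)\le k^{1/D+o(1)}.$$

For fixed small $\varepsilon>0$, Theorem 1 and [1] give

$$k^{1-O(1/\log(1/\varepsilon))}\le N(k,1+\varepsilon)\le k^{1/(1+\varepsilon)+o(1)}.$$

The lower bounds hold for arbitrarily large $k$. Hence a power of $k$ is unavoidable, and its exponent must tend to 1 as $D\to1$.

Nonlinearity is also necessary. Charikar and Sahai [9] constructed sets of $O(n)$ points in $\ell_1^n$ on which every linear map into $\ell_1^N$ has distortion $\Omega(\sqrt{n/N})$. A linear map satisfying (1), and in particular a selection of rescaled attributes, therefore needs $\Omega(k/D^2)$ attributes in the worst case.

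## 6. Conclusion

For every fixed distortion $D>1$, an $L_1$ clustering problem with $k$ clusters can be restated with $k^{1/D+o(1)}$ attributes, whatever the size and dimension of the data. The construction redraws cuts locally and averages the results. It also gives sublinear dimension reduction for finite subsets of $\ell_1$ at every fixed distortion.

The result is asymptotic. The constant $K(D,\delta)$ produced by the proof is very large, and we make no claim about the practical performance of Algorithm 1. We have also not shown that the exponent $1/D$ is optimal. For large $D$ the optimal exponent lies between a constant multiple of $1/D^2$ and $1/D$, and determining it remains open.
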